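\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{The invasion threshold for rare defectors in prisoner's dilemma games\\ on adaptive networks of large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the partner-switching Prisoner's Dilemma for which Lee, Malik and Mucha developed approximate master equations (AME), and ask when cooperators resist a vanishing fraction of defectors. The initial network is Erd\H{o}s--R\'enyi with large mean degree $\lambda$, and the selection intensity $\alpha>0$ and strategy updating probability $w\in(0,1)$ are fixed. We prove that the critical cost-benefit ratio is $(\omega+o(1))/\sqrt{\lambda\ln\lambda}$, where $\omega=0.278\ldots$ solves $\omega e^{\omega+1}=1$. Below it, the expected number of players who ever defect is at most a constant times the initial number. Above it, defectors reach a positive fraction of the population that does not depend on how rare they were. The threshold is asymptotically the same when defectors may also switch partners. We further prove that both existing approximations give the wrong exponent. The pair approximation predicts invasion for every ratio $u\ge 8/(w\lambda)$. The AME, truncated at degree $5\lambda$ and with the mean defector payoff computed from the defector compartments, predicts invasion throughout $\lambda^{-0.53}\le u\le\lambda^{-1/2}$.

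\medskip\noindent\emph{Keywords:} prisoner's dilemma; partner switching; invasion threshold; random graphs; approximate master equations
\end{abstract}

\section{Introduction}

Evolutionary game theory describes populations in which successful behavior is copied. One of its basic questions is whether an established behavior can withstand a few individuals who act differently. For cooperation in the prisoner's dilemma, the answer in a large well-mixed population is no, since a defector earns more than the cooperators around it.

A network can change this answer. When payoffs are summed over partners, differences in degree support cooperation \cite{SP}, and so does the freedom to leave a defecting partner \cite{SPL,FWW,Takesue}. These effects have mostly been studied by simulation and approximation; see \cite{criterion} for a heuristic criterion based on the degree distribution. Exact conditions, such as the rule $b/c>k$ and its extensions, usually concern static networks and weak selection \cite{Ohtsuki,Chen,Allen}. On adaptive networks there are rigorous results for voter dynamics \cite{BasuSly} and for epidemics \cite{Jiang,BallBritton,DurrettYao}, where transmission along an edge does not depend on the neighborhoods of its two ends.

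Fu, Wu and Wang \cite{FWW} introduced a simple game with partner switching, together with a pair approximation (PA). Lee, Malik and Mucha \cite{LMM} adapted Gleeson's approximate master equations (AME) \cite{Gleeson} to it. At mean degree $10$ they found that the AME locates the collapse of cooperation much better than PA does. They also reported parameters for which the AME predicts collapse from every nonzero initial fraction of defectors. To close their equations, they replaced the payoff of a neighbor by its mean. Later work has developed master equations for games on static networks \cite{HighAcc,TN,TH}. We know of no earlier rigorous determination of the invasion threshold for rare defectors in the adaptive model.

In this paper we find that threshold for large mean degree $\lambda$, and show how much the two approximations leave to be improved. For fixed selection intensity and fixed updating probability $w\in(0,1)$, cooperation on an Erd\H{o}s--R\'enyi network resists rare defectors up to the cost-benefit ratio $(0.278\ldots+o(1))/\sqrt{\lambda\ln\lambda}$, and no further. PA underestimates this value by a factor of order at least $\sqrt{\lambda/\ln\lambda}$. The AME, under the conventions stated in Section~3, underestimates it by a factor of at least $\lambda^{0.03-o(1)}$. Invasion is decided by a fraction $\lambda^{-1/2+o(1)}$ of the players, in the upper tail of the degree distribution, whose payoffs are far from the mean.

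Section~2 describes the model. In Section~3 we establish what the approximations predict, and in Section~4 we prove the true threshold. Section~5 treats the variant in which defectors also rewire, and Section~6 concludes.

\section{Description of the model}

The initial network is uniformly random among simple graphs with $N$ nodes and $M=\lfloor\lambda N/2\rfloor$ edges. A set of $n\ge1$ nodes, chosen independently of the network, defect ($D$), and the others cooperate ($C$). A node with $k$ neighbors, $l$ of them defectors, has payoff $k-l$ if it cooperates and
\[
P_{k,l}=k-l+uk
\]
if it defects. Here $u\in(0,1)$ is the cost-benefit ratio. We write $P_x$ for the current payoff of node $x$, and $F(s)=1/(1+e^{-\alpha s})$ for the Fermi function with intensity $\alpha>0$.

In the \emph{CD-switching model}, each step selects a uniformly random $CD$ edge. Let $x$ be its defector and $y$ its cooperator. We call the step a \emph{turn} of $x$. An independent coin decides between two possibilities.
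\begin{itemize}
\item With probability $1-w$ the turn is a \emph{cut}: $y$ replaces $x$ by a uniformly random node to which it was not adjacent.
\item With probability $w$ the turn is a \emph{contest}: $y$ becomes a defector with probability $F(P_x-P_y)$, and otherwise $x$ becomes a cooperator.
\end{itemize}
The game ends when no edge can be selected.

We say that \emph{defectors invade} if there is $\delta_0>0$ such that, for every fixed $\rho\in(0,1)$ and $n=\lceil\rho N\rceil$, the number of defectors is at some time at least $\delta_0N$, with probability tending to $1$ as $N\to\infty$. Likewise, an approximation \emph{predicts invasion} if there is $\delta_0>0$ such that, from every initial fraction $\rho\in(0,1)$, its fraction of defectors is at some time at least $\delta_0$. In both cases $\delta_0$ may depend on $\lambda,u,w,\alpha$, but not on $\rho$.

\section{Predictions of the semi-analytical approximations}

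In this section all counts are divided by $N$. The PA equations of \cite{FWW,LMM} follow $N_D$, $x=N_{CD}$ and $y=N_{DD}$, starting from $\rho$, $\lambda\rho(1-\rho)$ and $\lambda\rho^2/2$. Put $N_C=1-N_D$, $\pi_C=(\lambda-2x-2y)/N_C$, $\pi_D=((1+u)x+2uy)/N_D$ and $\phi=F(\pi_D-\pi_C)$. After the time change $ds=x\,dt$ the equations read
\begin{equation}\label{PA}
\begin{split}
\frac{dN_D}{ds}&=w(2\phi-1),\qquad
\frac{dy}{ds}=w\Big[\phi-2(1-\phi)\frac{y}{N_D}+\phi\frac{x}{N_C}\Big],\\
\frac{dx}{ds}&=w\Big[\phi\,\frac{\lambda-3x-2y}{N_C}-(1-\phi)\frac{x-2y}{N_D}-1\Big]-(1-w)N_C .
\end{split}
\end{equation}

The AME of \cite{LMM} follows the fractions $C_{k,l}$ and $D_{k,l}$ of cooperators and defectors with degree $k$ and $l$ defecting neighbors. Write $\av{a}{W}=\sum a_{k,l}W_{k,l}/\sum W_{k,l}$, and set
\begin{gather*}
\eta^D=\av{k-l}{lC},\quad \beta^D=\av{l}{lC},\quad \eta^C=\av{k-l}{(k-l)C},\quad \beta^C=\av{l}{(k-l)C},\\
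\gamma^C=\av{k-l}{(k-l)D},\quad \gamma^D=\av{k-l}{lD},\quad \hat P_D=1+u+\av{P}{(k-l)D},\\
\pi_C=\av{k-l}{C},\quad \pi_D=\av{P}{D},\quad \phi_-=F(\pi_C-\hat P_D),\quad \phi_+=F(\pi_D-\eta^C-1).
\end{gather*}
Mass moves between compartments at the following rates per unit mass:
\[
\begin{array}{ll@{\qquad}ll}
C_{k,l}\to D_{k,l}:& wl\,F(\hat P_D-k+l), & D_{k,l}\to C_{k,l}:& w(k-l)F(\eta^D-P_{k,l}),\\
C_{k,l}\to C_{k,l+1}:& w\phi_+\beta^C(k-l), & D_{k,l}\to D_{k,l+1}:& w\tilde\phi_+\beta^D(k-l),\\
C_{k,l}\to C_{k,l-1}:& \big(w\phi_-\gamma^C+(1-w)N_C\big)l, & D_{k,l}\to D_{k,l-1}:& w\tilde\phi_-\gamma^Dl,\\
k\to k+1\text{ (both)}:& (1-w)N_{CD}, & D_{k,l}\to D_{k-1,l}:& (1-w)(k-l).
\end{array}
\]
Here $\tilde\phi_\pm$ are two further Fermi factors, and we only use that they lie in $[0,1]$.

We need two conventions. First, we take $k_{\max}=\lfloor5\lambda\rfloor$, the ratio used in \cite{LMM}, and omit the flow beyond $k_{\max}$. Second, the two expressions $\sum lC_{k,l}$ and $\sum(k-l)D_{k,l}$ for $N_{CD}$ need not stay equal along a solution. We have used the second in $\pi_D$, so that $\pi_D$ is the mean payoff of defectors, as \cite{LMM} describes it. Either may be used in the flow $k\to k+1$. Initially the degree law $p_k$ is Poisson with mean $\lambda$, conditioned on $k\le k_{\max}$, and each node and each neighbor defects independently with probability $\rho$. The rates are bounded, so all denominators stay positive and the solution exists for all time.

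\begin{theorem}\label{thm:approx}
Fix $\alpha>0$ and $w\in(0,1)$.
\begin{itemize}
\item[(i)] PA predicts invasion whenever $8/(w\lambda)\le u<1$.
\item[(ii)] For all sufficiently large $\lambda$, the AME specified above predicts invasion whenever $\lambda^{-0.53}\le u\le\lambda^{-1/2}$.
\end{itemize}
\end{theorem}

\subsection{Pair approximation}

Let $a=x/N_D$, and suppose that $N_D\le\delta$ for a small $\delta$ independent of $\rho$. Initially $a>\lambda-3/w>0$. As long as $a\ge\lambda-3/w$, we have $\pi_D\ge(1+u)a\ge\lambda+2$ and $\pi_C\le\lambda+1$. Hence $\phi>1/2$ and $dN_D/ds\ge w\tanh(\alpha/2)$. The edge counts stay nonnegative, so $x\le\lambda/2$ and $dy/ds\le w(1+\lambda)$. Thus $y/N_D$ is bounded independently of $\rho$.

If $a$ reached $\lambda-3/w$, then $3x+2y<1$ for small $\delta$, and \eqref{PA} would give
\[
N_D\frac{da}{ds}\ge w\phi\,(\lambda-3x-2y-a)-1>0 .
\]
So $a$ cannot fall below this value. Therefore $dN_D/dt\ge w\tanh(\alpha/2)(\lambda-3/w)N_D$ until $N_D=\delta$. This proves (i). \qed

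\subsection{Approximate master equations}

We reduce the system to three differential inequalities. Put $\mu=\lambda^{-1/16}$ and $v=u\sqrt\lambda$, so that $\lambda^{-1/2}=\mu^8$, $v\le1$ and $\mu\ln\lambda=o(v^2)$. A prime denotes differentiation in $\tau=w\lambda t$. Constants in $O(\cdot)$ depend only on $w$ and $\alpha$, while those in $O_\lambda(\cdot)$ may also depend on $\lambda$. Let $\zeta_{k,l}=(P_{k,l}-\lambda)/\sqrt\lambda$, with positive and negative parts $\zeta^\pm$, and let $\nu_{k,l}=lC_{k,l}/\lambda$. Define
\[
X=\sum\nu_{k,l},\quad B=\rho+\int_0^\tau X,\quad H=\sum\min(\zeta^+,1)D_{k,l},\quad A=\sum\zeta^-D_{k,l},\quad m=\av{\zeta}{D}.
\]
Take $\delta$ small in terms of $\lambda$, and $\rho<\delta$. Then $\rho/2\le X(0)\le\rho$, and the central limit theorem gives $H(0)\ge\rho/4$ and $A(0)\le\rho$. We work on the maximal initial time interval on which
\begin{equation}\label{boot}
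X\ge\mu B,\qquad H\ge\mu B,\qquad \beta^D\le2,\qquad B\le\delta ,
\end{equation}
and show that the first three inequalities remain strict there.

\paragraph{Second-order flows.}
Since $N_D'\le X$, we have $\mu B\le N_D\le B$. Also $\int_0^\tau B\le B/\mu$ and $X'\le5X+25N_D$, whence $X=O(B/\mu)$. The flows into and out of the compartments $C_{k,0}$ have total size $O_\lambda(X+N_D)$. Hence $C_{k,0}=p_k+O_\lambda(B)$, and all other compartments are $O_\lambda(B)$. In particular $\pi_C$ and $\eta^C$ equal $\lambda+O(1)$.

Three kinds of flow now have size $O_\lambda(B^2)$: the flow $k\to k+1$ outside the compartments $C_{k,0}$; the flow $C_{k,l}\to C_{k,l+1}$ for $l\ge1$; and the deviation of the flow $C_{k,0}\to C_{k,1}$ from a multiple of $kp_k$. For small $\delta$ they total at most $\lambda^{-10}B$, and they are absorbed in the error terms below.

\paragraph{Cooperators next to defectors.}
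Let $\Lambda_1=\sum lD_{k,l}$ and $\Lambda_2=\sum l(l-1)(C_{k,l}+D_{k,l})$. The flows between $C_{k,l}$ and $D_{k,l}$ do not change $\Lambda_2$. Thus $\Lambda_1'\le2X+10N_D$ and $\Lambda_2'\le20\Lambda_1+O(B)$, which give
\[
\Lambda_1=O(B/\mu),\qquad\Lambda_2=O(B/\mu^2),\qquad \beta^D\le1+\frac{\Lambda_2}{\lambda X}=1+o(1).
\]
So the third inequality in \eqref{boot} is strict.

Let $\bar\nu$ be the probability measure proportional to $kp_k\mathbf 1\{l=1\}$. Under it, $k-l$ is Poisson with mean $\lambda$, up to an exponentially small error. The mass of $\nu$ on $l\ge2$ is at most $\Lambda_2/\lambda$. On $l=1$,
\[
\nu_{k,1}'=b(\tau)\bar\nu_{k,1}-d(\tau)\nu_{k,1}+e_k,\qquad \sum_k|e_k|=O\Big(\frac{X+\Lambda_1+\Lambda_2}{\lambda}\Big)=O(\mu^{14}B),
\]
where $b,d\ge0$ do not depend on $k$. Integrating gives
\begin{equation}\label{nu}
\|\nu-X\bar\nu\|_1=O(\mu^{13}B)=O(\mu^{12}X),\qquad\text{and so}\qquad \eta^D=\lambda+O(\mu^4\sqrt\lambda).
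\end{equation}

\paragraph{Defector payoffs.}
The flows between different defector compartments have total size $O(\Lambda_1+N_D)=O(B/\mu)$. Each changes $\zeta$ by at most $2\mu^8$, and $|\zeta|\le10\mu^{-8}$. With \eqref{nu} this gives $(\sum\zeta^2D_{k,l})'\le O(\mu^{-3}B)$. Hence $\sum\zeta^2D_{k,l}=O(\mu^{-4}B)$ and $\av{\zeta^2}{D}=O(\mu^{-5})$. Since $k-l=(P_{k,l}-ul)/(1+u)$,
\begin{equation}\label{kl}
(k-l)/\lambda=1+O\big(\mu^8(1+|\zeta|)\big).
\end{equation}
It follows that $\gamma^C=\lambda(1+O(\mu^5))$ and $\hat P_D=\lambda+\sqrt\lambda\,(m+O(\mu^2))$. By definition, $\pi_D=\lambda+\sqrt\lambda\,m$.

\paragraph{The reduced system.}
The flow $C_{k,l}\to C_{k,l+1}$ contributes exactly $\phi_+\eta^DX/\lambda$ to $X'$. The preceding estimates therefore give
\begin{equation}\label{X}
\frac{X'}X=\phi_+-\phi_-+O(\mu^4),\qquad
\phi_+-\phi_-=\begin{cases}1-o(1)&\text{if }m\ge\mu/2,\\-1+o(1)&\text{if }m\le-\mu/2.\end{cases}
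\end{equation}
We claim that, for an absolute constant $c\in(0,1/4]$,
\begin{equation}\label{HA}
\big(cv^2\mathbf 1\{m\ge-v/4\}-O(\mu^2)\big)X\le H'\le2X,\qquad A'\le-A+X .
\end{equation}
By \eqref{nu}, $F(\eta^D-P_{k,l})$ is within $\lambda^{-10}$ of $0$ when $\zeta\ge\mu^3$, and of $1$ when $\zeta\le-\mu^3$. By \eqref{kl}, the flow $D\to C$ thus contributes $O(\mu^2X)$ to $H'$ and $-A+O(\mu^2X)$ to $A'$. Flows between defector compartments contribute $O(\mu^6X)$ to each.

The flow $C\to D$ is at most $\nu$. It adds at most $X$ to $H'$, and at most $(1/2+o(1))X$ to $A'$. If $m\ge-v/4$, then $\hat P_D\ge\lambda-v\sqrt\lambda/3$. The flow is then at least $\nu/2$ on the compartments with $l=1$ and $\lambda-v\sqrt\lambda/2\le k-1\le\lambda-v\sqrt\lambda/3$. These have $\bar\nu$-mass of order $v$, and $\zeta\ge v/3$ on them. This proves \eqref{HA}.

\paragraph{Growth.}
By \eqref{X} and \eqref{HA},
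\[
X'\le-\tfrac12X+2X\mathbf 1\{m\ge-v/4\}\le-\tfrac13X+\frac{2H'}{cv^2}.
\]
Integrating, with $X(0)\le\rho$ and $H(0)\ge\rho/4$, gives $H\ge cv^2B/6$.

Next, \eqref{X} gives $X(s)\le2e^{\tau-s}X(\tau)$ when $0\le\tau-s\le\ln\lambda$. Hence
\[
A(\tau)\le e^{-\tau}\rho+\int_0^\tau e^{s-\tau}X(s)\,ds\le(2\ln\lambda+4)X+B/\lambda\le3X\ln\lambda .
\]
Initially $X>H/(6\ln\lambda)$. At a time of equality we would have $A\le H/2$, so $m\ge(H-A)/N_D\ge\mu/2$. Then $X'/X=1-o(1)$ while $H'/H\le2X/H=o(1)$, so $X/H$ would be increasing. Therefore
\[
X\ge\frac{H}{6\ln\lambda}\ge\frac{cv^2B}{36\ln\lambda}>2\mu B .
\]
The first two inequalities in \eqref{boot} are thus strict as well. Since $B'\ge\mu B$, the interval ends at a finite time with $B=\delta$, and then $N_D\ge\mu\delta$. This proves (ii) with $\delta_0=\mu\delta$. \qed

\section{The invasion threshold of the CD-switching model}

We now allow $w$ to depend on $\lambda$. Let $\omega=0.278\ldots$ solve $\omega e^{\omega+1}=1$, and put
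\[
z_*=\sqrt{\ln(w^2\lambda)},\qquad u_*=\frac{\omega}{z_*\sqrt\lambda}.
\]
For fixed $w$ we have $u_*\sim\omega/\sqrt{\lambda\ln\lambda}$.

\begin{theorem}\label{thm:main}
Fix $\alpha>0$, $\theta\in(0,1/2)$ and $\varepsilon\in(0,1/10)$. For all sufficiently large $\lambda$ and all $w$ with $\lambda^{-1/2+\theta}\le w\le1-\theta$, the following hold.
\begin{itemize}
\item[(i)] If $u\le(1-\varepsilon)u_*$, there is $K$, independent of $N$ and $n$, such that the expected number of nodes that ever defect is at most $Kn$. The expected maximum over time of the number of edges that are not $CC$ is also at most $Kn$. In particular, defectors do not invade.
\item[(ii)] If $(1+\varepsilon)u_*\le u<1$, defectors invade.
\end{itemize}
\end{theorem}

The picture behind the proof is as follows. A defector converts neighbors whose degree exceeds its own by less than about $u\lambda$, until it meets a neighbor of higher degree than that. Where the degree distribution decays at exponential rate $\gamma$, the resulting branching process is critical at $\gamma u\lambda=\omega$. The rate $\gamma$ grows further out in the tail. There, however, a defector loses its advantage through cuts before it meets a comparable neighbor. This limits $\gamma$ to about $z_*/\sqrt\lambda$.

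Below, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$, uniformly in $u,w,n$ and in all sufficiently large $N$. Let $q_j=e^{-\lambda}\lambda^j/j!$ and $Q(j)=\sum_{i\ge j}q_i$. The series
\[
\frac{Q(j)}{q_j}=1+\frac{\lambda}{j+1}+\frac{\lambda^2}{(j+1)(j+2)}+\cdots
\]
shows that $q_j/Q(j)$ increases with $j$. Together with Stirling's formula it also gives, for $j=\lambda+z\sqrt\lambda$ with $z$ of order $\sqrt{\ln\lambda}$,
\begin{equation}\label{poisson}
\frac{q_j}{Q(j)}=(1+o(1))\frac z{\sqrt\lambda},\qquad Q(j)=e^{-(1+o(1))z^2/2}.
\end{equation}

\subsection{Network dynamics near full cooperation}

We reveal the network only as it is needed, a standard device for epidemics on random graphs (see, e.g., \cite{BallBritton,DurrettYao}). To \emph{expose} a node $y$ is to reveal its exposed neighbors and the number $\xi_y$ of its unexposed neighbors. The value $\xi_y$ is recorded once and never updated. An edge from an exposed node $z$ to an unexposed node is \emph{free}, and $f_z$ is the current number of free edges at $z$.

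The first $n$ steps expose the initial defectors one by one. Each later step is a turn of some $x$ on an edge $xy$. If this edge is free, we expose $y$ before tossing the coin. After a cut we reveal the new partner only if it is already exposed; otherwise $f_y$ increases by one. During the turns all unexposed nodes cooperate, so the payoffs of exposed nodes are known.

The number of edges with an exposed end is $V=\sum_y\xi_y$, summed over exposed nodes. We stop at the first step $\sigma$ at which the game has ended, or $V\ge\delta N$, or the number of steps is at least $\delta N$.\footnote{A cut cannot be carried out if $y$ is adjacent to every node. This can happen only at step $\sigma$, and for bookkeeping we then treat the edge as deleted.}

\begin{lemma}\label{lem:expose}
Let $\delta\le\lambda^{-20}$ be sufficiently small in terms of $\lambda$, and let $N$ be sufficiently large. At any step up to $\sigma$, condition on everything revealed earlier, on $x$, and on the chosen edge (or, if it is free, just on that fact).
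\begin{itemize}
\item[(a)] If a node $y$ is exposed, then $\sum_j(1+j^2)\,|\Pr(\xi_y=j)-q_j|\le\lambda^{-20}$.
\item[(b)] In that case the previously exposed nodes $z\ne x$ are adjacent to $y$ independently of each other and of $\xi_y$. The probabilities are at most $2f_z/N$, and their sum is at most $2\delta$.
\item[(c)] A cut edge lands on any given exposed node with probability at most $2/N$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U$ be the set of unexposed nodes. Given the history, the neighborhoods in $U$ of the exposed nodes are independent uniform subsets of sizes $f_z$. The graph on $U$ is independent of them and is uniform with $M-V$ edges. This holds initially. Exposure preserves it, since we condition only on which subsets contain $y$ and on the degree of $y$ in $U$. A cut that lands in $U$ adds a uniform new element to a uniform subset. All other choices depend only on revealed quantities.

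Part (b) follows because $|U|\ge N/2$. The variable $\xi_y$ is hypergeometric with mean $2(M-V)/|U|$. As $\delta\to0$ and $N\to\infty$, it converges to the Poisson law uniformly over histories, with bounded third moment. This gives (a). For (c), the target is uniform on at least $2N/3$ nodes, except on an event of probability exponentially small in $N$.
\end{proof}

A \emph{collision} occurs if a newly exposed node has exposed neighbors other than $x$, or if a cut edge lands on an exposed node. In the first case we say that the new node and those neighbors are \emph{struck}. In the second, the node receiving the edge is struck. An exposed node $z$ that has never been struck and has had $r$ turns, $c$ of them cuts, satisfies
\begin{equation}\label{unstruck}
f_z\ge\xi_z-r,\qquad \deg z\le\xi_z+1-c .
\end{equation}
On a turn of $z$, any given edge is chosen with probability at most $1/f_z$.

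\subsection{Final level of cooperation below the threshold}

Assume $u\le(1-\varepsilon)u_*$. Put
\[
R=\sqrt\lambda\ln\lambda,\quad L=\lceil8R/\theta\rceil,\quad L'=\lceil4L/\theta\rceil,\quad \Delta=\lceil u(\lambda+R+1)+1+\ln^2\lambda\rceil\le R .
\]
A step is an \emph{accident} if one of the following occurs:
\begin{enumerate}
\item a collision;
\item a node $y$ is exposed and $|\xi_y-\lambda|>R$;
\item a contest is won by a node whose payoff is lower by more than $\ln^2\lambda$;
\item for the first time, $x$ has had $r\ge L$ turns with fewer than $\theta r/2$ cuts.
\end{enumerate}
At an accident, $x$, $y$ and all struck nodes become permanently \emph{irregular}. (In the first $n$ steps there is no $x$, and $y$ is the node being exposed.) Other exposed nodes are \emph{regular}. A step is \emph{bad} if it is an accident or a turn of an irregular node, and \emph{good} otherwise. Let $I$ be the number of exposed nodes that have defected by step $\sigma$. All counts below are taken up to $\sigma$.

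\begin{lemma}\label{lem:bad}
We have $\E\sigma=O(\lambda)\E I$. The expected number of bad steps plus irregular nodes is at most $\lambda^{-10}\E I$.
\end{lemma}

\begin{proof}
Accidents of the first three kinds have conditional probability $O(\lambda^{-20})$ at each step. For the fourth kind, give each node its own sequence of coins, unused before its exposure. By Chernoff's bound, a sequence causes an accident with probability at most $\sum_{r\ge L}e^{-\theta r/8}\le\lambda^{-20}$. With Lemma~\ref{lem:expose}(b), the expected numbers of accidents and of irregular nodes are therefore $O(\lambda^{-20})\E\sigma$.

The total degree of the irregular nodes increases only at accidents. Regular nodes have degree at most $2\lambda$. So an accident with $b$ struck nodes adds at most $3\lambda(b+3)$, plus $\xi_y$ if a new node has $\xi_y>2\lambda$. By Lemma~\ref{lem:expose}, the expected total increase is $O(\lambda^{-19})\E\sigma$. Each turn of an irregular node removes one of its edges with probability at least $\theta$. Hence the expected number of bad steps is $O(\lambda^{-19})\E\sigma$.

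A node has at most $2\lambda$ cuts while regular, and only defectors have turns. Thus
\[
\E\sigma\le(1+2\lambda/\theta)\E I+O(\lambda^{-19})\E\sigma .
\]
Both claims follow.
\end{proof}

We record two facts about a regular node $z$ that has had $r$ turns. By \eqref{unstruck},
\begin{equation}\label{payoff}
\xi_z-r\le P_z\le\xi_z+\Delta-\ln^2\lambda-\tfrac12\theta r\,\mathbf 1\{r\ge L\}.
\end{equation}
Also, each exposed neighbor of $z$ either is the node on whose turn $z$ was exposed, or was exposed on a turn of $z$. In both cases that turn was a contest, since the edge is still present.

\paragraph{Children and returns.}
Among the first $L$ turns of $x$, call those that start with $x$ regular its \emph{counted} turns, and let $a_x\le L$ be their number. Call $y$ a \emph{child} of $x$ if $y$ is exposed on a counted turn of $x$, that turn is a contest, and $\xi_y\le\xi_x+\Delta$. The outcome of the contest does not matter. Let $\mathcal F$ consist of all children and all exposed nodes that defect. Sums over $x$ below run over $\mathcal F$.

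Suppose that a regular node $y$ first becomes a defector at a good step, by losing to $x$. Then $y$ is a child of $x$. Indeed, $y$ has had no turn, so it was exposed in a contest on a turn of $x$. Moreover $\lambda-R\le\xi_y\le P_y\le P_x+\ln^2\lambda$. By \eqref{payoff}, this forces $\xi_y\le\xi_x+\Delta$, and $x$ has had fewer than $L$ earlier turns. Consequently, by Lemma~\ref{lem:bad},
\begin{equation}\label{roots}
\E\,\#\{x\in\mathcal F:\ x\text{ is not a child}\}\le n+\lambda^{-10}\E I .
\end{equation}

A \emph{return} of $x$ is a conversion of $x$ to $D$ after it has already defected, at a step that starts with $x$ regular and with fewer than $L$ turns behind it. Let $m_x$ be the number of returns of $x$.

\paragraph{Weights.}
Put $s=1+1/\omega$ and $j_*=\lceil\lambda+(1+\varepsilon)z_*\sqrt\lambda\rceil$. Define
\[
g(j)=Q(\min(j,j_*))^{-s},\qquad g_x=g(\xi_x),\qquad p_x=wQ(\xi_x+\Delta+1),\qquad S=\E\sum_xg_x .
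\]
By \eqref{poisson}, $Q(j_*)=(w\sqrt\lambda)^{-(1+\varepsilon)^2+o(1)}$. Hence $1\le g\le\lambda^3$, $\E I\le S<\infty$, and $wLQ(j_*)=o(1)$. Also $\Delta+1\le(1-\varepsilon+o(1))\omega\sqrt\lambda/z_*$. As $q_j/Q(j)$ is increasing, \eqref{poisson} gives
\begin{equation}\label{ratio}
\frac{Q(j)}{Q(j+\Delta+1)}\le e^{(1-\varepsilon^2/2)\omega}<2\qquad(j\le j_*).
\end{equation}
For $j\le j_*$ we obtain the inequality that determines the constant $\omega$:
\begin{equation}\label{key}
\sum_{i\le j+\Delta}q_ig(i)\le\int_{Q(j+\Delta+1)}^1t^{-s}\,dt\le\omega\,Q(j+\Delta+1)^{1-s}\le(1-\kappa)\,Q(j+\Delta+1)\,g(j).
\end{equation}
Here $1-\kappa=\omega e^{(1-\varepsilon^2/2)(\omega+1)}<1$. For $j>j_*$, the same integral gives $wL\sum_iq_ig(i)\le2wLQ(j_*)g(j_*)=o(g(j))$.

We sum the conditional expected weight of a new child over all counted turns. Using \eqref{roots} and the two lemmas,
\begin{equation}\label{births}
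S\le\lambda^3n+(1-\kappa)\,\E\sum_xg_xp_xa_x+o(S).
\end{equation}
It remains to bound the number of counted turns, allowing for the fact that a node can defect many times.

\begin{lemma}\label{lem:lives}
Let $h_x\in[0,\lambda^3]$ be determined by the end of the step that exposes $x$. Then
\begin{align}
\E\sum_xh_xp_xa_x&\le(1+o(1))\,\E\sum_xh_x(1+m_x)+\lambda^{-7}S,\label{deaths}\\
\E\sum_xh_xm_x&\le O(1/\lambda)\,\E\sum_xh_x\Big(L+\sum_{y\text{ child of }x}a_y\Big)+\lambda^{-7}S.\label{returns}
\end{align}
\end{lemma}

\begin{proof}
A counted turn of $x$ uses a free edge with probability $1-O(L/\lambda)$. If it is a contest and $\xi_y>\xi_x+\Delta$, then by \eqref{payoff} $x$ loses with probability $1-o(1)$. So each counted turn converts $x$ to $C$ with conditional probability at least $(1-o(1))p_x-\lambda^{-20}$. There are at most $1+m_x$ such conversions. Summing over steps and using Lemma~\ref{lem:bad} gives \eqref{deaths}.

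Returns at bad steps contribute at most $\lambda^{-7}S$ to \eqref{returns}. Suppose that $y$ causes a return of $x$ at a good step. Since $P_x\ge\lambda-R-L$, \eqref{payoff} shows that $y$ has had fewer than $L'$ earlier turns. On each such turn $f_y\ge\lambda/2$, so the edge $xy$ is chosen with probability at most $2/\lambda$.

The node on whose turn $x$ was exposed has at most $L'$ such turns. Any other regular defecting neighbor $y$ was exposed on a turn of $x$. It was first converted by $x$, then its only exposed neighbor, at a good step. So it is a child of $x$, and it has at most $(L'/L)a_y$ such turns. Summing gives \eqref{returns}.
\end{proof}

Each node has at most $L$ children, and $L^2=O(\lambda\ln^2\lambda)$. Lemma~\ref{lem:lives} therefore gives the crude bound
\begin{equation}\label{crude}
\E\sum_xh_xp_xa_x\le O(\ln^2\lambda)\,\E\sum_xh_x+O(\lambda^{-7})S .
\end{equation}
We use it to show that
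\begin{equation}\label{kids}
\E\sum_xg_x\sum_{y\text{ child of }x}a_y=o(\lambda)S .
\end{equation}
A counted turn produces a child with $Q(\xi_y)\le(\ln\lambda)^{-3}$ with probability at most $2(\ln\lambda)^{-3}$. These children contribute at most $2L^2(\ln\lambda)^{-3}S=o(\lambda)S$.

Every other child has $\xi_y\le j_*$, and so $p_y\ge w/(2\ln^3\lambda)$ by \eqref{ratio}. Apply \eqref{crude} with $h_y=g_x$ when $y$ is such a child of $x$, and $h_y=0$ otherwise. Then $\E\sum h_y\le LS$. These children contribute $O(w^{-1}L\ln^5\lambda)S=o(\lambda)S$, which proves \eqref{kids}.

Now take $h=g$ in Lemma~\ref{lem:lives}. By \eqref{kids}, $\E\sum g_xm_x=o(S)$, and so $\E\sum g_xp_xa_x\le(1+o(1))S$. Substituting in \eqref{births} gives
\[
\E I\le S\le2\lambda^3n/\kappa .
\]
At step $\sigma$ we have $\E V\le2\lambda\E\sigma$. By Markov's inequality and Lemma~\ref{lem:bad}, the game has failed to end at $\sigma$ with probability at most $\E(\sigma+V)/(\delta N)=O(\lambda^5n/(\delta N))$. On that event we bound the two counts in the theorem by $N$ and $M$. Otherwise they are at most $I$ and $V$. Enlarging $K$ to cover small $N$ proves Theorem~\ref{thm:main}(i). \qed

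In particular, the expected final fraction of cooperators is at least $1-Kn/N$. The expected final total utility is at least $2M-2Kn$, against a maximum possible value of $2M$.

\subsection{Growth of defectors above the threshold}

Assume $u\ge(1+\varepsilon)u_*$. Put
\[
\gamma=(1-\varepsilon/2)\frac{z_*}{\sqrt\lambda},\quad j_0=\lceil\lambda+\gamma\lambda\rceil,\quad t_j=\gamma(j-j_0),\quad \ell=\lfloor\lambda^{1/2-\varepsilon\theta/4}\rfloor,\quad\beta=(1+\varepsilon/4)\omega ,
\]
and $Q_0=Q(j_0)$. By \eqref{poisson}, $wQ_0\ge\lambda^{-1/2+\varepsilon\theta/2}$. Therefore
\begin{equation}\label{scales}
1/\ell+\ell/\lambda=o(wQ_0),\qquad\ell=o(1/\gamma),\qquad u\lambda\gamma\ge(1+\varepsilon/3)\omega .
\end{equation}
Uniformly for bounded $t_j$, \eqref{poisson} also gives
\begin{equation}\label{local}
Q(j)=(1+o(1))Q_0e^{-t_j},\qquad q_j=(1+o(1))\gamma Q_0e^{-t_j}.
\end{equation}

We use an exponential times a sine as a test function, as is usual for delay equations \cite{GL} and for fronts with a cutoff \cite{BD}. Since $\beta e^{\beta+1}>1$, we can fix $\vartheta\in(0,\pi/2)$ so small that
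\[
\Gamma=\beta e^{\beta+\vartheta\cot\vartheta}\,\frac{\sin\vartheta}{\vartheta}>1 .
\]
Let $\Psi(t)=e^{t\vartheta\cot\vartheta/\beta}\sin(\vartheta t/\beta)$ and $J=\beta(\pi-\vartheta)/\vartheta>\beta$. Differentiation gives
\begin{equation}\label{psi}
\Psi(t+\beta)=\Gamma e^{-\beta}\Psi'(t).
\end{equation}
So $\Psi$ increases on $[0,J]$ and decreases on $[J,J+\beta]$. Set $\psi(j)=e^{t_j}\Psi'(t_j)$ if $0\le t_j\le J$, and $\psi(j)=0$ otherwise.

Call $z$ a \emph{carrier} if $0\le t_{\xi_z}\le J$, it has defected ever since the end of the step that exposed it, it has never been struck, and it has had $r_z<\ell$ turns. Let
\[
Y=\sum_{\text{carriers }z}\psi(\xi_z)(1-r_z/\ell).
\]
By \eqref{unstruck} and \eqref{scales}, a carrier has
\[
P_z\ge(1+u)(\xi_z-\ell)\ge\xi_z+\beta/\gamma+\ln^2\lambda .
\]

Consider a turn of a carrier $x$ with $\xi_x=i$, ignoring for now any other carriers that are struck. The edge is free with probability $1-O(\ell/\lambda)$. If there is no collision, the new node has payoff exactly $\xi_y$. If also $\xi_y\le i+\beta/\gamma$, then $x$ wins a contest with probability at least $1-e^{-\alpha\ln^2\lambda}$. The increase of $r_x$ costs $O(1/\ell)$. By \eqref{scales}--\eqref{psi}, the expected change in $Y$ is at least
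\begin{align*}
&w\sum_{j\le i+\beta/\gamma}q_j\psi(j)-w\,\psi(i)\sum_{j>i+\beta/\gamma}q_j-o(wQ_0)\\
&\qquad=wQ_0\big[\Psi(\min(t_i+\beta,J))-e^{-\beta}\Psi'(t_i)-o(1)\big]
\ge wQ_0\big[(1-1/\Gamma)\Psi(\beta)-o(1)\big].
\end{align*}

Any other step that exposes a node creates expected weight at least $\frac12wF(-2\lambda)\sum_jq_j\psi(j)>0$. A carrier loses weight only on its own turns or when struck, and a step strikes it with probability at most $5\lambda/N$. Hence there is $c_1>0$, independent of $\delta$, $\rho$ and $N$, such that
\begin{equation}\label{drift}
\E[Y_{t+1}-Y_t\mid\text{history}]\ge c_1\Pr(\text{a node is exposed}\mid\text{history})-5\lambda Y_t/N .
\end{equation}

Now fix $\lambda$, take $\delta$ small, and let $N\to\infty$. Let $e_t$ be the number of exposed nodes after step $t$, so that $Y_s\le e_t\max\psi$ for $s\le t$. The quantities $Y$, $e$, $V$ and the total degree of exposed nodes all have increments with bounded conditional second moments. By Doob's inequality, their martingale parts stay below $N^{3/5}$ in absolute value up to step $\sigma$, with probability tending to $1$. We work on this event. Summing \eqref{drift} gives
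\[
Y_t\ge\tfrac12c_1e_t-N^{2/3}\qquad(t\le\sigma).
\]
Once the initial defectors are exposed, $e_t\ge\rho N$ and so $Y_t>0$. A carrier has free edges, so the game has not ended at $\sigma$.

Thus $V\ge\delta N$ or $\sigma\ge\delta N$. We have $V\le2\lambda e_\sigma+N^{2/3}$. The total degree of exposed nodes gains at most $2\lambda$ in expectation per exposure, and at most $3\delta$ per step from landing edges. It loses at least $\theta$ in expectation per turn. Since it is nonnegative and there are at least $\sigma-e_\sigma$ turns,
\[
(\theta-3\delta)\sigma\le(2\lambda+1)e_\sigma+N^{2/3}.
\]
In either case $e_\sigma\ge\theta\delta N/(6\lambda)$. The number of defectors at step $\sigma$ is therefore at least $Y_\sigma/\max\psi\ge\delta_0N$, with $\delta_0>0$ independent of $\rho$. This proves Theorem~\ref{thm:main}(ii). \qed

\section{The variant with $DD$ rewiring}

In the second model of \cite{FWW,LMM}, each step selects a uniformly random edge among the $CD$ and $DD$ edges. A $CD$ edge is treated as before. For a $DD$ edge, nothing happens with probability $w$. Otherwise a uniformly chosen end replaces the other end by a random new partner.

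\begin{theorem}
Theorem~\ref{thm:main} holds for this variant, under the same assumptions and with the same $u_*$.
\end{theorem}

\begin{proof}
When a $DD$ edge is selected, name its ends $x$ and $y$ in random order and call the step a turn of $x$. With probability $1-w$ it is a cut, in which $y$ replaces $x$. Otherwise nothing happens.

Section~4 used only the following properties of the dynamics. Only defectors have turns, and the law of the node whose turn it is depends only on revealed quantities. On a turn of $x$, all $CD$ edges at $x$ are equally likely, and no other edge is more likely. A turn is a cut with probability $1-w$, independently of everything else. Otherwise it is a contest if the edge is $CD$, and strategies change in no other way. The game continues while there is a $CD$ edge. All of these hold here, since a $DD$ edge at $x$ is half as likely as a $CD$ edge. Both proofs therefore apply unchanged.
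\end{proof}

\section{Conclusion}

We have determined, to leading order in large mean degree, when cooperation on an Erd\H{o}s--R\'enyi network resists rare defectors in both partner-switching models. Consider the CD-switching model with fixed $w$ and $\lambda^{-0.53}\le u\le(1-\varepsilon)u_*$. Its expected peak fraction of defectors tends to zero with $\rho$, while in PA and in the AME of Section~3 the peak stays bounded away from zero. The exponent $0.53$ is not optimized, and we have not determined the AME's own threshold.

The theorem also limits what two of the remedies discussed in \cite{LMM} can do against rare defectors. Lowering the updating probability from a constant to $\lambda^{-a}$, with $0<a<1/2$, raises the threshold only by the asymptotic factor $(1-2a)^{-1/2}$. Allowing $DD$ rewiring does not change it to leading order.

These results are asymptotic, and they do not conflict with the numerical agreement reported in \cite{LMM} at mean degree $10$. Above the threshold we have shown that defectors reach a positive fraction of the population, not that they dominate the final state. Our proofs depend on the whole distribution of a neighbor's payoff. This suggests averaging the Fermi function over the neighbor's compartment, as is done for static regular networks in \cite{TH}, instead of evaluating it at the mean. Whether that closure recovers $u_*$ remains open.

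\end{document}
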